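\documentclass[aps,pre,amsmath,amssymb,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsthm}
\usepackage{bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A critical carrying capacity for weak-selection chaos in a growing population harvesting a self-renewing resource}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two-strategy games with environmental feedback are usually studied at constant population size, where the flow is planar and cannot be chaotic. We ask when this simplicity survives in a growing population. Our setting is the deterministic model of Bairagya, Mondal, Chowdhury and Chakraborty: low and high harvesters, with positive density-dependent death rates, exploit a logistic resource whose renewal rate lies between their harvesting rates. We prove that chaos occurs for birth rates arbitrarily close to the neutral game with carrying capacity $K$ if and only if the two types differ in their death rates and $K$ does not exceed an explicit threshold $K_c$. In that case, some nearly neutral birth rates give strange attractors and some give infinitely many stable limit cycles. On suitable open sets of them, the basins of resource collapse and of a sustained oscillation share a boundary set of Hausdorff dimension arbitrarily close to three, the dimension of the state space. For sufficiently small $K$, the basin of complete preservation can be made to share this set too. The proofs are analytical, and the parameter sets that they construct are thin.
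\end{abstract}
\maketitle

\section{Introduction}

A population that lives off a shared resource changes the conditions under which its members compete. Heavy harvesting may pay while the resource is plentiful, and restraint may pay once it is scarce. This feedback decides whether the population meets the tragedy of the commons (TOC)~\cite{Hardin}, whose collapsing form is the total loss of the resource~\cite{Rankin}. One would like to read off the outcome from the incentives of the harvesters and a rough knowledge of the present state.

For two strategies in a population of fixed size, the standard models~\cite{Weitz,Tilman,Gong} are planar flows, so their recurrent motions are fixed points and cycles. In Ref.~\cite{B21} the population was allowed to grow, but its size changed monotonically and no chaos was expected. Bairagya, Mondal, Chowdhury and Chakraborty~\cite{B22} then derived a three-dimensional model from a birth-death process with type-dependent death rates and a self-renewing resource. Their stability analysis and numerical survey again found fixed points and limit cycles, organized by four modified incentives. This suggests that growth changes the relevant incentives but leaves the planar list of outcomes intact.

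Chaos has been reported for harvesting games in discrete time~\cite{Mondal}. In continuous time it has been established for other selection models, for example for three interacting populations~\cite{Peixe} and, with computer assistance, for selection on haplotypes~\cite{Haplo}. We know of no such result for the model of Ref.~\cite{B22}. Weak selection would seem the least promising regime in which to look, because one expects the population size to follow the other variables passively there.

We determine exactly when this expectation is right, for all positive death rates and all renewal rates between the two harvesting rates. The answer is a critical carrying capacity. Above it, sufficiently weak selection allows only fixed points and cycles as recurrent motions. At or below it, any difference between the death rates of the two types permits chaos under arbitrarily weak selection, together with an extreme sensitivity of the TOC to the initial state.

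The argument builds on several known ideas. Delayed recovery of a depleted variable is described by the entry-exit relation~\cite{DMS,HsuRuan}, and Deng and Hines~\cite{Deng} used such a delay to obtain chaotic return maps for food chains. Kaklamanos \emph{et al.}~\cite{KKPS} studied how the accumulated contraction changes when two fast eigenvalues cross. A change of sign in the leading contracting mode also underlies homoclinic flip bifurcations~\cite{HKK}. Our main step is to show that the crossing of the relaxation rates of resource and population transmits an exponentially small fold, which the delay then magnifies. We first recall the model.

\section{Setting up the model}

\subsection{Mean-field equations}

Let $N\ge0$ be the population size, $x\in[0,1]$ the fraction of low harvesters and $n\in[0,1]$ the normalized resource. The mean harvesting rate is $e(x)=xe_L+(1-x)e_H$. The equations of Ref.~\cite{B22} are
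\begin{equation}\label{model}
\dot x=x(1-x)(f_1-f_2),\qquad
\dot n=\varepsilon n\,[r_b-e(x)-(r_b-e_L)n],\qquad
\dot N=N[xf_1+(1-x)f_2],
\end{equation}
where
\[
f_i=[b_{i1}(n)-d_{i1}N]x+[b_{i2}(n)-d_{i2}N](1-x),\qquad
[b_{ij}(n)]=(1-n)\begin{bmatrix}R_0&S_0\\T_0&P_0\end{bmatrix}+n\begin{bmatrix}R_1&S_1\\T_1&P_1\end{bmatrix}.
\]
Throughout, we fix $\varepsilon>0$, rates $e_L<r_b<e_H$, and death rates $d_{ij}>0$. Only the birth rates $\bm b=(R_0,\dots,P_1)\in(0,\infty)^8$ vary. We write
\[
c_i(x)=d_{i1}x+d_{i2}(1-x),\qquad d(x)=xc_1+(1-x)c_2,\qquad \delta(x)=c_1-c_2 .
\]
The two types have the same death rates exactly when $\delta\equiv0$.

Three outcomes concern us:
\begin{enumerate}
\item \emph{Collapse}: convergence to $(x,n,N)=(0,0,P_0/d_{22})$.
\item \emph{Complete prevention of the TOC}: convergence to $(1,1,R_1/d_{11})$.
\item \emph{Partial prevention}: convergence to an attractor in the interior of the state space.
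\end{enumerate}
We call the dynamics \emph{regular} if every recurrent trajectory is a fixed point or a periodic orbit. This implies zero topological entropy. By \emph{chaos} we mean positive topological entropy on a compact invariant set. A \emph{strange attractor} is the suspension of a compact invariant set of a return map that attracts a nonempty open set and contains a dense orbit with a positive Lyapunov exponent~\cite{MV}.

\subsection{Neutral games and the critical carrying capacity}

The \emph{neutral game} $\bm b^K$ is given by $b_{ij}(n)\equiv Kd_{ij}$. All the carrying capacities $b_{ij}/d_{ij}$ then equal $K$, and all the modified incentives of Ref.~\cite{B22} vanish. The plane $N=K$ is invariant and $x$ is constant on it. Weak selection means that $\bm b$ is close to $\bm b^K$.

In the neutral game the population relaxes at rate $Kd(x)$. The resource, when it can persist, relaxes at rate $\varepsilon[r_b-e(x)]$. Comparing these rates leads to
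\begin{equation}\label{Kc}
K_c=\max_{0\le x\le1}\frac{\varepsilon\,[r_b-e(x)]}{d(x)}>0 .
\end{equation}

In the proofs we divide $N$ and $\bm b$ by $K$ and multiply time by $K$. The neutral game becomes $b_{ij}=d_{ij}$, and the resource equation becomes
\[
\dot n=\kappa n(\varphi-n),\qquad
\kappa=\frac{\varepsilon(r_b-e_L)}{K},\qquad
\varphi(x)=\frac{x-x_0}{1-x_0},\qquad
x_0=\frac{e_H-r_b}{e_H-e_L}\in(0,1).
\]
Thus $K<K_c$ exactly when $\kappa\varphi>d$ somewhere in $[0,1]$. We also use $y=\log[x/(1-x)]$, with $y_i$ corresponding to $x_i$, and regard functions of $x$ as functions of $y$. Subscripts $x$ and $y$ denote derivatives, and $c,C$ denote positive constants.

\section{Results}

\begin{theorem}\label{regular}
(a) If $\delta\equiv0$, the dynamics is regular for all birth rates.

(b) If $K>K_c$, the dynamics is regular for all birth rates in some neighbourhood of $\bm b^K$.
\end{theorem}

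\begin{theorem}\label{chaos}
Suppose that $\delta\not\equiv0$ and $0<K\le K_c$. Every neighbourhood of $\bm b^K$ contains each of the following.
\begin{enumerate}
\item[(a)] A set of birth rates, not of Lebesgue measure zero, for which there is an interior strange attractor.
\item[(b)] Birth rates for which there are infinitely many stable interior limit cycles.
\item[(c)] For any given $D<3$, a nonempty open set of birth rates with the following properties. The collapse state and an interior limit cycle are both asymptotically stable. There is a horseshoe whose stable set has Hausdorff dimension greater than $D$ and lies in the boundaries of both basins.
\end{enumerate}
Moreover, there is $K_1\in(0,K_c]$ such that, for $K\le K_1$, the set in (c) can be chosen so that complete prevention is also asymptotically stable and the same stable set lies in the boundary of its basin.
\end{theorem}

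Hence $\bm b^K$ is a limit of chaotic games if and only if $\delta\not\equiv0$ and $K\le K_c$.

We use two standard tools repeatedly~\cite{Fenichel,SSTC}. A compact, normally attracting manifold of fixed points persists as a locally invariant manifold with an invariant stable fibration. Likewise, a fixed point without unstable eigenvalues has a local centre manifold with a strong stable fibration. These objects can be taken $C^k$ in state and parameters, for any prescribed finite $k$.

\subsection{Equal death rates or large carrying capacity}

\begin{proof}[Proof of Theorem~\ref{regular}]
(a) The pair $(x,n)$ obeys a planar system. By the Poincar\'e--Bendixson theorem, it is constant or periodic along a recurrent trajectory. Then $N$ obeys a scalar equation with constant or periodic coefficients. Its period map is increasing, so recurrence forces $N$ to be constant or periodic as well.

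(b) Choose $\rho\in(0,x_0/3)$ such that $\kappa|\varphi|<d$ on $[x_0-3\rho,1]$, and let $\eta=|\bm b-\bm b^K|$ be small. The faces $n=0$ and $N=0$ are invariant and planar, so consider a recurrent trajectory with $n,N>0$. It lies in its own $\omega$-limit set. Since $\dot N=N[d(1-N)+O(\eta)]$, it satisfies $|N-1|\le C\eta$ and $\dot x=O(\eta)$.

We first show that it stays in $x\ge x_0-3\rho$. The segment $\{0\le x\le x_0-\rho,\ n=0,\ N=1\}$ is normally attracting at $\eta=0$. Near it, the base point of the stable fibration obeys a scalar autonomous equation and therefore moves monotonically. Along our trajectory, the coordinate of this base point differs from $x$ by $o(1)$ as $\eta\to0$.

The trajectory returns to $x>x_0-\rho$ at arbitrarily late times, since otherwise $n\to0$. If it also visited $x<x_0-3\rho$, then some excursion below $x_0-\rho$ would pass through $x_0-2\rho$, $x_0-3\rho$ and $x_0-2\rho$, in that order. The resource decays exponentially during the excursion, and reaching $x_0-2\rho$ takes a time at least $c/\eta$. This passage would therefore occur near the segment, contradicting monotonicity.

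Let $\mathcal A$ be the union of all complete trajectories in $\{x\ge x_0-3\rho,\ |N-1|\le C\eta\}$. At $\eta=0$ and $N=1$, the time-$T$ map has derivative
\[
\begin{bmatrix}A&B\\0&e^{-d(x)T}\end{bmatrix}
\]
with respect to the splitting $((x,n),N)$. On that plane,
\[
n(T)=\frac{ne^{\kappa\varphi T}}{1+n\kappa\int_0^Te^{\kappa\varphi t}dt}.
\]
It follows that $\partial_nn(T)\ge e^{-\kappa|\varphi|T}(1+\kappa T)^{-2}$ and $|\partial_xn(T)|\le CT$. Hence $\|A^{-1}\|\le CT^3e^{\kappa|\varphi|T}$ for $T\ge1$. Fix $T$ so that $\|A^{-1}\|e^{-dT}\le1/4$ and $e^{dT}\ge4$ throughout the region, and then fix $M\ge1+4\sup|A^{-1}B|$.

Suppose that two distinct points of $\mathcal A$ satisfy $|\Delta(x,n)|\le M|\Delta N|$. They are $O(\eta)$ apart. By the derivative bounds, their time-$T$ preimages satisfy the same inequality, with $|\Delta N|$ at least doubled. Iteration contradicts boundedness. Thus $N$ is a Lipschitz function of $(x,n)$ on $\mathcal A$. Extending this function to the plane embeds the flow on $\mathcal A$ in a planar Lipschitz flow, and the Poincar\'e--Bendixson theorem applies.
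\end{proof}

\subsection{Unequal death rates and small carrying capacity}

Assume now that $\delta\not\equiv0$ and $K<K_c$. The polynomial $\kappa\varphi-d$ has degree at most two. It is negative on $[0,x_0]$ and positive somewhere in $(x_0,1]$, so its first zero $x_1\in(x_0,1)$ is simple. Since $x_1$ determines $\kappa$, we have $\delta(x_1)\ne0$ except for at most one $K$. We assume this too. The excluded value, and $K=K_c$, follow by approximation, because Theorem~\ref{chaos} concerns arbitrary neighbourhoods of $\bm b^K$.

\subsubsection{Choice of incentives}

We choose birth rates such that
\begin{equation}\label{family}
f_i=c_i(x)(1-N)+s\,n\,u_i(x)+\eta\,m_i\,[x-x(\xi)].
\end{equation}
Here $u_1,u_2$ are affine functions, $m_1,m_2$ are constants, and $\xi$ is a threshold on the $y$ axis. We take $s>0$ small first, and $\eta>0$ small afterwards. These birth rates have the required form, are positive, and approach the neutral ones. Put
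\[
\bar u=xu_1+(1-x)u_2,\qquad
g=\frac{c_1u_2-c_2u_1}{d}=u_2-u_1+\frac{\delta\bar u}{d},\qquad
\ell=\frac{m_1c_2-m_2c_1}{d},\qquad h=[x-x(\xi)]\ell .
\]
Once $N$ has relaxed, $\dot y\approx-sng+\eta h$. So $g$ measures the incentive to harvest an available resource heavily, and $h$ the incentive for restraint when it is depleted.

\begin{lemma}\label{design}
One can choose $u_i$, $m_i$ and $x_2\in(x_1,1)$ so that:
\begin{enumerate}
\item[(i)] $\kappa\varphi>d$ on $(x_1,x_2]$, $g>0$ on $[x_0,x_2]$, and $\ell>0$ on $[0,x_2]$;
\item[(ii)] $\bar u(x_2)=0$ and $\delta(x_1)\bar u_x(x_2)>0$;
\item[(iii)] $2\pi|\delta\bar u|\varphi_x<\varphi g\,(\kappa\varphi_x-d_x)$ at $x_1$;
\item[(iv)] $\Phi<\Psi$, where
\[
\Phi=\int_{y_0}^{y_2}\min\Big(\kappa,\frac d\varphi\Big)\frac{dy}{g},\qquad
\Psi=\frac{\kappa\,\ell(x_0)}{g(x_0)}\int_{y_0}^{y_2}\frac{dy}{\ell}.
\]
\end{enumerate}
If $\kappa$ is sufficiently large, one can also arrange that
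\begin{enumerate}
\item[(v)] $g(1)<0$ and $\ell>0$ on $[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given a quadratic $\bar u$ and a constant $g_0$, the functions
\begin{equation}\label{realize}
u_1=\bar u+(1-x)(\bar u_x/2-g_0),\qquad u_2=\bar u-x(\bar u_x/2-g_0)
\end{equation}
are affine, have mean $\bar u$, and give $g=g_0-\bar u_x/2+\delta\bar u/d$. In the first two cases below, take any $x_2$ satisfying the first part of (i), and let $\bar u=\sigma(x-x_1)(x-x_2)$. The left side of (iii) is then zero.

\emph{Case $\det[d_{ij}]\ne0$.} Use Eq.~(\ref{realize}) with $g_0=1$ and a small $\sigma$ of the sign of $\delta(x_1)$. As $c_1,c_2$ are linearly independent, we can take $\ell=(x_+-x)/d$ for any $x_+>x_2$. Since $\Psi\to\infty$ as $x_+\downarrow x_2$, (iv) can be met.

\emph{Case $\det[d_{ij}]=0$.} Here $c_1=\rho c_2$ with $\rho\ne1$. The function $w=1+(\rho-1)x$ vanishes at $\hat x=1/(1-\rho)\notin[0,1]$. Take $\sigma=-\hat x/[(\hat x-x_1)(\hat x-x_2)]$, which has the sign of $\rho-1$ and hence of $\delta$. Then $u_2=(\bar u+x)/w$ and $u_1=\rho u_2-1$ are affine with mean $\bar u$. With $(m_1,m_2)=(1,0)$ we get $g=\ell=1/w$. Therefore $\Psi=\kappa\int_{y_0}^{y_2}dy/g>\Phi$.

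\emph{Large $\kappa$, with any determinant.} Now $x_1\to x_0$ as $\kappa\to\infty$. Take
\[
x_2=2x_1-x_0,\qquad
\bar u=(x-x_2)^2+\kappa^{-1}\operatorname{sgn}\delta(x_1)\,(x-x_2),\qquad (m_1,m_2)=(1,0),
\]
and use Eq.~(\ref{realize}). Uniformly on $[0,1]$,
\[
g\to g_0-(x-x_0)\frac{x_0c_1+(1-x_0)c_2}{d}.
\]
A small fixed $g_0>0$ gives (i), (ii) and (v). In (iii), the left side tends to zero and the right side to $g_0d(x_0)\varphi_x>0$. Finally, $\Phi/\Psi\to\frac12\int_0^2\min(1,1/t)\,dt<1$.
\end{proof}

\subsubsection{A fold in the resource pulses}

Set $\eta=0$ and $N=1+sq$. The equations become
\begin{equation}\label{pulse}
\dot y=-sV,\qquad \dot n=\kappa n(\varphi-n),\qquad \dot q=(1+sq)(n\bar u-d\,q),\qquad V=\delta q+n(u_2-u_1).
\end{equation}
The line $n=q=0$ consists of fixed points. Each one with $y>y_0$ has a unique unstable branch entering $n>0$, which we call its \emph{pulse}. If the pulse converges to another point of the line, we denote the coordinate of this landing point by $\Pi(y)$.

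\begin{lemma}\label{fold}
Assume (i)--(iii), and put $\gamma_2=(d/\varphi g)(x_2)$. There are a constant $\zeta_0$ and numbers $\Pi_s$ and $\omega_s>0$ such that, as $s\to0$,
\begin{equation}\label{foldeq}
\Pi(y_2+s\zeta)=\Pi_s+\omega_s\big[(\zeta-\zeta_0)e^{-\gamma_2\zeta}+o(1)\big]
\end{equation}
in $C^k$, for any fixed $k$, on a fixed interval around $\zeta_0+1/\gamma_2$. Moreover,
\begin{equation}\label{sizes}
s\log\omega_s\to-\Phi,\qquad (y_0-\Pi_s)/s\to g(x_0)/\kappa .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: The start of the pulse.} Put $\tau=(y_2-y)/s$ and $q=s\hat q$. Because $\bar u(x_2)=0$, the system for $(\tau,n,\hat q)$ is analytic in $s$ at $s=0$. There it reads
\[
\dot\tau=gn,\qquad \dot n=\kappa n(\varphi-n),\qquad \dot{\hat q}=-\bar u_y\tau n-d\,\hat q,
\]
with coefficients frozen at $x_2$. Let $\alpha_2=\kappa/g(x_2)>\gamma_2$, $\theta=\tau+\zeta$ and $I(\theta)=(e^{\alpha_2\theta}-1)^{\gamma_2/\alpha_2}$. The pulse leaving $\tau=-\zeta$ is
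\[
n=\varphi(1-e^{-\alpha_2\theta}),\qquad
\hat q=-\frac{\bar u_y}{gI(\theta)}\int_0^\theta(t-\zeta)I(t)\,dt .
\]
Since $I=e^{\gamma_2\theta}[1+O(e^{-\alpha_2\theta})]$, for large $\tau$ we have
\begin{equation}\label{launch}
\hat q=-\frac{\bar u_y}{g}\Big(\frac{\tau}{\gamma_2}-\frac1{\gamma_2^2}\Big)+W(\zeta)e^{-\gamma_2\tau}+O(\tau e^{-\alpha_2\tau}),\qquad
W(\zeta)=-\frac{\bar u_y}{g}C_0(\zeta-\zeta_0)e^{-\gamma_2\zeta}.
\end{equation}
Here $C_0=\gamma_2^{-1}+\int_0^\infty(e^{\gamma_2t}-I(t))\,dt>0$, and $\zeta_0$ is a real constant.

From now on let $\zeta$ range over a small complex disc around $\zeta_0+1/\gamma_2$. At any fixed large real $\tau$, the values of $(n,\hat q)$ on the pulse are holomorphic in $\zeta$, and they converge uniformly to these formulas as $s\to0$. Uniform estimates on the disc will give estimates of all $\zeta$ derivatives by Cauchy's formula.

\emph{Step 2: A triangular form through the crossing.} Fix $y_b\in(y_0,y_1)$, as close to $y_0$ as Step 4 requires. Over $[y_b,y_2]$, the curve $n=\varphi$, $q=\varphi\bar u/d$ is normally attracting at $s=0$, and $V=\varphi g>0$ on it. Let $(n_s,q_s)$ be its smooth continuation. At fixed $\tau$, the ratio $q_s/s$ tends to an affine solution of the limiting equation with $n=\varphi$. This is the first term of Eq.~(\ref{launch}).

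Use $\tau$ as the independent variable, with a prime for $d/d\tau$, up to $T=(y_2-y_b)/s$. Expanding $n'=\kappa n(\varphi-n)/V$ and $q'=(1+sq)(n\bar u-d\,q)/V$ in $p=n-n_s$ and $z=q-q_s$ gives
\begin{equation}\label{pz}
\begin{aligned}
p'&=-\alpha p+s\beta z+O(|p|^2+|z|^2),\\
z'&=\nu p-\gamma z+O\big((|\bar u|+s)|p|^2+|pz|+|z|^2\big).
\end{aligned}
\end{equation}
The coefficients are real and independent of $\zeta$. Up to errors $O(s)$, they are
\[
\alpha=\frac\kappa g,\qquad \gamma=\frac d{\varphi g},\qquad
\beta=\frac{\delta\varphi_y}{\varphi g},\qquad \nu=\frac{\bar u}{\varphi g}.
\]
The formula for $\beta$ uses $n_s'=-s\varphi_y+O(s^2)$. To leading order, $\alpha>\gamma$ before $\tau_1=(y_2-y_1)/s$, and $\alpha<\gamma$ after it.

Let $\lambda$ solve
\[
\lambda'=\nu+(\alpha-\gamma)\lambda-s\beta\lambda^2,\qquad\lambda(\tau_1)=0 .
\]
Condition (iii) says that $2\pi|\beta\nu|<(\alpha-\gamma)_y$ at $y=y_1$, $s=0$. In a small fixed $y$ window around $y_1$, with $t=|\tau-\tau_1|$, we therefore have
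\[
\frac{d|\lambda|}{dt}\le\bar\nu-(\bar Ast-Cs)|\lambda|+s\bar\beta\lambda^2
\]
for positive constants satisfying $2\pi\bar\beta\bar\nu<\bar A$. This inequality allows us to choose $L_0>0$ with $(\bar\nu+\bar\beta L_0^2)\sqrt{\pi/(2\bar A)}<L_0$. As long as $|\lambda|\le L_0s^{-1/2}$, variation of constants gives, for small $s$,
\[
|\lambda|\le(\bar\nu+\bar\beta L_0^2)\int_0^\infty e^{-\bar Ast^2/2+Cst}dt<L_0s^{-1/2}.
\]
So this bound holds throughout the window. Outside the window, $d|\lambda|/dt\le|\nu|-c|\lambda|$. Since $\nu=O(s(1+\tau))$, we conclude that
\[
\lambda=O(s^{-1/2})\text{ on }[0,T],\qquad
\lambda=O(s(1+\tau))\text{ on }[0,\tau_1/2],\qquad \lambda(T)=O(1).
\]
With $w=(z-\lambda p)/s$, $\tilde\alpha=\alpha-s\beta\lambda$ and $\tilde\gamma=\gamma+s\beta\lambda$, Eq.~(\ref{pz}) becomes
\begin{equation}\label{tri}
p'=-\tilde\alpha p+s^2\beta w+\mathcal R_1,\qquad w'=-\tilde\gamma w+\mathcal R_2 .
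\end{equation}
The remainders are $O(\tau(|p|^2+|w|^2))$ on $[1,\tau_1/2]$, and $O(s^{-C}(|p|^2+|w|^2))$ on $[1,T]$.

\emph{Step 3: Transmission of the fold.} Put $(\hat p,\hat w)=(p,w)\exp\int_0^\tau\tilde\gamma$. At a large fixed $\tau=L$, Step 1 shows that $\hat p$ is bounded and that
\[
\hat w(L)=W(\zeta)+O(Le^{-(\alpha_2-\gamma_2)L})+o(1).
\]
On $[L,\tau_1/2]$, both $\tilde\gamma$ and $\tilde\alpha-\tilde\gamma$ are bounded below by a positive constant. The remainders in the hatted equations are $O(\tau e^{-c\tau}(|\hat p|^2+|\hat w|^2))$. For large $L$, a continuity argument keeps $\hat p$ and $\hat w$ bounded, and $\hat w$ changes by $O(Le^{-cL})$. Letting $s\to0$ and then $L\to\infty$ gives
\[
\hat p(\tau_1/2)=O(1),\qquad\hat w(\tau_1/2)=W(\zeta)+o(1).
\]

Let $M(\tau)=\int_0^\tau\min(\alpha,\gamma)$. The linear part of Eq.~(\ref{tri}) is triangular and $s\beta\lambda=O(s^{1/2})$. Its propagator from $t$ to $\tau\ge t$ therefore has norm at most $e^{M(t)-M(\tau)+o(1/s)}$. The solution at $\tau_1/2$ is already exponentially small in $1/s$. By variation of constants and continuity, the remainders on $[\tau_1/2,T]$ contribute at most $e^{-M(T)-M(\tau_1/2)+o(1/s)}$ at $T$. The two diagonal terms of the linear solution are $O(e^{-M(T)-c/s})$, since each uses the larger rate over a fixed $y$ interval.

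The remaining, off-diagonal term is $\hat w(\tau_1/2)\tilde\omega_s$, where
\[
\tilde\omega_s=s^2\int_{\tau_1/2}^T\beta(\tau)\exp\Big(-\int_0^\tau\tilde\gamma-\int_\tau^T\tilde\alpha\Big)d\tau .
\]
This integral is dominated by any fixed $y$ window around $y_1$, and $\beta$ does not vanish near $y_1$. Thus $\tilde\omega_s$ has the sign of $\delta(x_1)$, and $|\tilde\omega_s|=e^{-M(T)+o(1/s)}$. We have proved that
\begin{equation}\label{atT}
p(T)=\tilde\omega_s[W(\zeta)+o(1)],\qquad z(T)=O(|\tilde\omega_s|).
\end{equation}
These estimates hold uniformly on the disc, and hence with derivatives on a smaller real interval.

\emph{Step 4: Landing.} In terms of $\mu=q/n$, Eq.~(\ref{pulse}) reads
\[
\dot y=-snv,\qquad\dot n=\kappa n(\varphi-n),\qquad
\dot\mu=(1+sn\mu)(\bar u-d\,\mu)-\kappa(\varphi-n)\mu,
\]
where $v=\delta\mu+u_2-u_1$. At $s=0$, the fixed point $(y_0,0,\bar u/d)$ has eigenvalues $0,0,-d$. Near it there is a centre manifold, a graph over $(y,n,s)$, with a strong stable fibration. Choose $y_b$ so that the curve $n=\varphi$, $\mu=\bar u/d$ over $[y_0,y_b]$ lies in this neighbourhood. On the centre manifold, trajectories obey the scalar equation
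\begin{equation}\label{scalar}
n'=\kappa(\varphi-n)/v(y,n,s),\qquad v(y,\varphi,0)=g .
\end{equation}

Given a point $(y_b,n,\mu)$, take its base point on the centre manifold and follow Eq.~(\ref{scalar}) to $y=y_b$. Call the resulting resource level $H(n,\mu,s)$. At $s=0$ the fibres are the lines of constant $(y,n)$. The required shift in $\tau$ is therefore smooth up to $s=0$, and so is $H$. At $s=0$ we have $H=n$ both on the centre manifold and on the line $n=\varphi(y_b)$. Hence the differential of $H$ at their intersection is that of $n$. By Eq.~(\ref{atT}), our pulses have
\[
H=H_s+\tilde\omega_s[W(\zeta)+o(1)]\quad\text{in }C^k,\qquad H_s=\varphi(y_b)+O(s).
\]

A pulse lands where the corresponding solution of Eq.~(\ref{scalar}) reaches $n=0$. The quantity $\psi=(n-\varphi)/s$ satisfies $\psi'=\varphi_y-\kappa\psi/v$. It is bounded, and it equals $g\varphi_y/\kappa+o(1)$ near $y_0$. The zero of $n$ is thus transverse and lies at $y_0-s[g(x_0)/\kappa+o(1)]$.

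The variational equation gives there
\[
\partial_Hn=\exp\Big[-\frac\kappa s\int_{y_0}^{y_b}\frac{dy}g+O(1)\Big].
\]
Higher $H$ derivatives of $n$ are $O(\partial_Hn)$, because Eq.~(\ref{scalar}) contracts uniformly. The landing point is therefore a decreasing function of $H$, with derivative of this size. Its higher derivatives exceed the first by at most a power of $1/s$. As $H$ varies by an exponentially small amount, this function is affine up to a relative error $o(1)$ in $C^k$ with respect to $\zeta$.

Finally, by (ii), $-\tilde\omega_sW$ is a positive multiple of $(\zeta-\zeta_0)e^{-\gamma_2\zeta}$. This proves Eq.~(\ref{foldeq}). Adding the exponents from Steps 3 and 4 gives $\Phi$, which completes Eq.~(\ref{sizes}).
\end{proof}

\subsubsection{Recovery from the depleted state}

Fix a small $s$ and let $\eta>0$. A trajectory that lands at $Y\in(\xi,y_0)$ drifts upward in $y$ until the resource recovers. Define the exit point $E_\xi(Y)>y_0$ by
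\begin{equation}\label{exit}
\int_Y^{E_\xi(Y)}\frac{\varphi}{h}\,dy=0,
\end{equation}
whenever a solution exists with $\ell>0$ on the interval of integration. We need this familiar relation together with convergence of derivatives.

Fix a compact interval $J\subset(y_0,\infty)$, large enough to contain in its interior all the exit points used below. Then fix a small $n_0>0$, and let $\Sigma=\{n=n_0,\ \dot n>0\}$. For $y\in J$, let $\Gamma(y)$ be the first point of $\Sigma$ on the pulse from $y$. For small $n_0$, $\Gamma$ is an embedded analytic curve transverse to the $N$ direction, and the pulses of Lemma~\ref{fold} meet $\Sigma$ only once.

\begin{lemma}\label{return}
Suppose that, at $\eta=0$, the trajectory of $\sigma\in\Sigma$ lands at $Y(\sigma)\in(\xi,y_0)$ without returning to $\Sigma$, and that $E_\xi(Y(\sigma))$ lies in the interior of $J$. Near $(\sigma,\xi)$, the first return map to $\Sigma$ converges to $\Gamma(E_\xi(Y(\sigma)))$ as $\eta\to0$, with all derivatives in $(\sigma,\xi)$.
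\end{lemma}

\begin{proof}
It suffices to prove uniform convergence on a small complex neighbourhood of $(\sigma,\xi)$. Let $z=N-1$. Let $U(y,N)$ be the analytic first integral of $dy/dN=\delta/(Nd)$ with $U(y,1)=y$. Near the line of fixed points,
\[
\dot U=\eta[h(U)+O(z)]+O(n),\qquad
\dot z=-[d(U)+O(z)]z+O(\eta+|n|),\qquad
\dot n/n=\kappa\varphi(U)+O(|z|+|n|).
\]
Let $U^0(\theta)$ solve $dU^0/d\theta=h(U^0)$ with $U^0(0)=Y(\sigma)$. Fix $\theta_1$ such that $y_0<U^0(\theta_1)<E_\xi(Y)$ for the real data. For nearby complex data,
\[
\operatorname{Re}\int_0^\theta\kappa\varphi(U^0)\le-2c\theta\qquad(0\le\theta\le\theta_1).
\]

Given a small $\rho>0$, after a fixed time we have $|U-Y|+|z|+|n|\le\rho$ for all small $\eta$. Reset this time to zero. A continuity argument and Gronwall's inequality give, for $0\le t\le\theta_1/\eta$ and with $c$ reduced if necessary,
\[
|n|\le\rho e^{-ct},\qquad|z|\le C(\eta+\rho e^{-ct}),\qquad|U-U^0(\eta t)|\le C(\rho+\eta).
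\]
Since $\rho$ is arbitrary, at $t=\theta_1/\eta$ we obtain
\[
(U,z,\eta\log n)\to\Big(U^0(\theta_1),\,0,\,\int_0^{\theta_1}\kappa\varphi(U^0)\Big).
\]

Now use $\chi=\log n$ as the independent variable, along the straight segment from its current value to $\log n_0$. The direction of this segment is nearly positive real, and $\varphi(U)$ is close to a positive number. So $z$ still contracts, and
\[
z=O(\eta+|n|),\qquad \frac{dU}{d\chi}=\frac{\eta h(U)}{\kappa\varphi(U)}+O(\eta^2+|n|).
\]
Here we use that $n_0$ is small, depending only on $J$ and $s$. By Eq.~(\ref{exit}), $U=E_\xi(Y)+O(|n|)+o(1)$ on every bounded final part of the segment.

Any limit of these final parts is a solution at $\eta=0$ with $|U-E_\xi(Y)|+|z|=O(|n|)$ as $n\to0$. By Gronwall's inequality there is only one such solution, namely the unstable branch of $E_\xi(Y)$. The endpoint therefore converges to $\Gamma(E_\xi(Y))$. It depends holomorphically on the data, and for real data it is the first return.
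\end{proof}

\subsubsection{The quadratic return map}

\begin{lemma}\label{quadratic}
Assume (i)--(iv) and fix $k$. For small $s$, and then for all sufficiently small $\eta$, there are an analytic parametrization $\xi=\xi(a)$, $|a-2|\le1/10$, and coordinates $(X,Z)$ on $\Sigma$ with the following properties.
\begin{enumerate}
\item[(a)] On $[-3,3]\times[-1,1]$, the return map $\mathcal F_a$ is as close as desired to $(X,Z)\mapsto(X^2-a,0)$, in $C^k$ jointly with $a$.
\item[(b)] Let $O_+$ be its saddle near $X=2$. The collapse state is a hyperbolic sink whose basin meets $W^u(O_+)$. Under (v), the same holds for the state of complete prevention.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{fold}, $\Pi$ has a nondegenerate maximum $\Pi_*$ at some $y_*=y_2+O(s)$. After recentring $\zeta$ and multiplying $\omega_s$ by a factor that tends to a positive constant, we have
\[
\Pi(y_*+s\zeta)=\Pi_*-\omega[\zeta^2+O(\zeta^3)],\qquad|\zeta|\le\zeta_1,
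\]
with uniform bounds on the derivatives of the bracket. Here $\zeta_1>0$ is small and fixed.

Using $x-x_0=[x-x(\xi)]-[x_0-x(\xi)]$, rewrite Eq.~(\ref{exit}) as
\[
\int_Y^E\frac{dy}\ell=\vartheta(\xi)\Big[\log\frac{E-\xi}{Y-\xi}+S(E,Y,\xi)\Big],\qquad
\vartheta(\xi)=\frac{x_0-x(\xi)}{x_y(\xi)\ell(\xi)},
\]
where $S$ is analytic near $(y_2,y_0,y_0)$. Since $\vartheta(y_0)=0$, the implicit function theorem gives
\begin{equation}\label{calE}
E_\xi(Y)=\mathcal E\big(-\vartheta(\xi)\log(Y-\xi),\,Y,\,\xi\big).
\end{equation}
The function $\mathcal E$ is independent of $s$ and analytic near $(\int_{y_0}^{y_2}dy/\ell,\,y_0,\,y_0)$. At that point its value is $y_2$, and its first partial derivative is $\ell(x_2)>0$.

For $\xi$ exponentially close to $\Pi_*$, Eq.~(\ref{sizes}) gives $\vartheta/s\to g(x_0)/[\kappa\ell(x_0)]$. By the intermediate value theorem, there is $\varrho>0$ with
\[
E_{\Pi_*-\varrho}(\Pi_*)=y_*,\qquad s\log\varrho\to-\Psi .
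\]
At this point put $C_s=\vartheta\,\partial_1\mathcal E/s$, which has a positive limit, and set $j=\varrho/(C_s\omega)$. By (iv), $j$ is exponentially small. In other words, the delay magnifies more than the pulse contracts. Substitute
\[
y=y_*+sjX,\qquad\xi=\Pi_*-\varrho(1+ja/C_s).
\]
Then $\Pi(y)-\xi=\varrho[1+(j/C_s)(a-X^2+o(1))]$. By Eq.~(\ref{calE}), the map $F=E_\xi\circ\Pi$ satisfies
\[
F(y)=y_*+sj\,[X^2-a+o(1)]
\]
in $C^k$ on bounded sets of $(X,a)$. Indeed, the dependence on $Y$ and $\xi$ outside the logarithm contributes only $O(\varrho j/s)=o(sj)$.

Take $X$ as the coordinate along $\Gamma$. Let $Z$ be the displacement from $\Gamma$ in the $N$ direction, measured in a sufficiently small unit. Lemma~\ref{return} now proves (a).

For (b), consider $X\ge1$, and put $r=(\Pi-\xi)/\varrho\le1+o(1)$. The condition $r>0$ forces $\zeta=O(\sqrt j)$. As long as $F\le y_*+s\zeta_1$, differentiation gives
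\[
F_y=[2+o(1)]X/r>3/2 .
\]
This branch of $F$ is thus expanding, and it reaches the value $y_*+s\zeta_1$ before $r$ vanishes. Every $y$ between its fixed point and $y_*+s\zeta_1$ has a backward orbit converging to that fixed point. Applying Lemma~\ref{return} finitely many times shows that $W^u(O_+)$ passes arbitrarily near $\Gamma(y)$ as $\eta\to0$.

At $y=y_*+s\zeta_1$ we have $\Pi(y)<\xi<y_0$. The segment of fixed points from $x=0$ to just beyond this landing point is normally attracting. On its continuation, $\dot x=\eta x(1-x)[h+O(\eta)]$ with $h<0$. Hence the collapse state is a hyperbolic sink, and for small $\eta$ it attracts a fixed neighbourhood of $\Gamma(y)$.

Under (v), choose $x_3\in(x_2,1)$ with $g<0$ on $[x_3,1]$. For small $s$, the pulse from $y_3$ is attracted to the continuation of the curve $n=\varphi$, $q=\varphi\bar u/d$, along which $x$ increases to $1$. It ends at the state of complete prevention, which is a hyperbolic sink because $g(1)<0$. This sink attracts a fixed neighbourhood of $\Gamma(y_3)$ for small $\eta$. As $\Pi(y)\downarrow\xi$, Eq.~(\ref{exit}) shows that $F(y)$ increases continuously to infinity. So $F$ takes the value $y_3$ on the interval just considered, and one further return brings $W^u(O_+)$ into this basin. All choices are uniform in $a$ by compactness.
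\end{proof}

\subsubsection{Attractors and basin boundaries}

We use the following results. Suppose that a smooth family of surface diffeomorphisms generically unfolds a quadratic homoclinic tangency of a saddle whose multipliers satisfy $|\lambda_s\lambda_u|<1$. Suppose also that there are no resonances up to a sufficiently high finite order, so that smooth linearizing coordinates exist. Then, arbitrarily near the tangency parameter, a set of positive measure gives strange attractors~\cite{MV}, and some parameters give infinitely many periodic sinks~\cite{Newhouse,Robinson,PT}. These statements involve only a neighbourhood of the saddle and of the orbit of tangency.

\begin{proof}[Proof of Theorem~\ref{chaos}]
Use Lemma~\ref{design}, including (v) when $K$ is small, and then Lemma~\ref{quadratic}. The maps $\mathcal F_a$ are analytic embeddings. Let $O_-$ be the saddle near $X=-1$. We work with $a$ close to $2$.

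\emph{A horseshoe of large dimension.} On $(-2,2)$, the map $X\mapsto X^2-2$ expands the metric $|dX|/\sqrt{4-X^2}$ by the factor $2$ away from $X=0$. The itineraries with no $m$ consecutive visits to $X>0$ define a mixing expanding Cantor set. It contains $-1$ and avoids $0$ and $\pm2$, and its entropy tends to $\log2$ as $m\to\infty$.

For fixed $m$, this set persists as a mixing horseshoe $\Lambda\ni O_-$ of $\mathcal F_a$, with the same entropy and with unstable exponents close to $\log2$ (Ref.~\cite{PT}, Sec.~6.3). The dimension of its unstable slices is at least the entropy divided by the largest exponent~\cite{MM}. The stable direction and the flow direction each add one. For large $m$, the stable set of $\Lambda$ under the flow therefore has dimension greater than $D$. This bound persists under small changes of $\bm b$.

\emph{A tangency that coexists with escape.} Any neighbourhood of $-1$ contains two disjoint intervals that a common iterate of $X^2-2$ maps diffeomorphically onto $[-1,1]$. Hence $W^u(O_-)$ contains two $C^k$-small graphs $Z=Z_1(X,a)$ and $Z=Z_2(X,a)$ over $|X|\le1/2$. They are disjoint because $\mathcal F_a$ is injective.

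Write $W^s_{\rm loc}(O_+)$ as $X=\chi_a(Z)$, and put $G_a=[X-\chi_a(Z)]\circ\mathcal F_a^2$. This function has no critical points, because $\mathcal F_a$ is a local diffeomorphism. It is $C^k$-close to
\[
(X^2-a)^2-a-\tfrac12\big(1+\sqrt{1+4a}\big).
\]
For $0\le t\le1$, its restriction to the graph $(1-t)Z_1+tZ_2$ has a unique, nondegenerate maximum $M(t,a)$. We have $\partial_aM>0$, and $M(t,\cdot)$ has a zero near $2$.

At the maximum point the tangential derivative of $G_a$ vanishes, so $\partial_ZG_a\ne0$ there. Consequently
\[
\partial_tM=(Z_2-Z_1)\,\partial_ZG_a\ne0 .
\]
The zeros $a_1$ of $M(0,\cdot)$ and $a_2$ of $M(1,\cdot)$ are therefore distinct. Label the graphs so that $a_1<a_2$. For $a>a_1$ near $2$, $W^u(O_-)$ crosses $W^s(O_+)$ transversely. It then accumulates on $W^u(O_+)$, and so meets the basins in Lemma~\ref{quadratic}(b).

Conversely, $W^u(O_+)$ crosses $W^s(O_-)$ transversely, because $-1$ has the noncritical backward orbit $1,\sqrt3,\ldots\to2$. By the inclination lemma, arcs of $W^s(O_-)$ accumulate on $W^s_{\rm loc}(O_+)$ from the left, smoothly in $(Z,a)$. The image of the second graph under $\mathcal F_a^2$ has quadratic, generically unfolding tangencies with these arcs. They occur at parameters $a^{(i)}\in(a_1,a_2)$ that tend to $a_2$, and they are homoclinic tangencies of $O_-$.

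As $\eta\to0$, the multiplier $\lambda_s$ of $O_-$ tends to zero while $|\lambda_u|$ stays near $2$. We may thus assume that $|\lambda_s|\lambda_u^2<1$. We may also choose $\eta$ so that $\log|\lambda_s|/\log|\lambda_u|$ is irrational at $a=2$. This ratio is analytic in $a$. Either it is an irrational constant, or it takes each rational value only finitely often near $a_2$. In both cases some $a^{(i)}$ has no resonances up to the required order.

\emph{Parts (a) and (b).} The results quoted above now give (b), and strange attractors for a set of $a$ of positive measure. Their hypotheses persist along all nearby translates of our segment of birth rates. By Fubini's theorem, the set in (a) is not null.

\emph{Part (c).} We need a sink whose basin meets $W^u(O_-)$; compare Ref.~\cite{TS}. Use the renormalization of Ref.~\cite{PT}, Sec.~3.4. In linearizing coordinates $(v,w)$, with unfolding parameter $\mu$, the transition along the orbit of tangency sends $(0,1)\in W^u_{\rm loc}(O_-)$ to $(1,\mu)$. Take $\mu=\lambda_u^{-l}$ and set
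\[
\tilde v=\lambda_u^l(v-1),\qquad\tilde w=\lambda_u^{2l}(w-\lambda_u^{-l}).
\]
Since $\lambda_s^l\lambda_u^{2l}\to0$, the composition of $l$ local iterates with the transition converges in $C^1$, as $l\to\infty$, to $(\tilde v,\tilde w)\mapsto(A_1\tilde w,A_2\tilde w^2)$, with constants $A_1,A_2$. The origin is a sink of this limit. For large $l$ there is therefore a hyperbolic periodic sink whose basin contains the origin, which is the point $(1,\mu)\in W^u(O_-)$. This sink is a stable interior limit cycle of the flow, and we still have $a>a_1$.

Thus $W^u(O_-)$ meets the basin of this cycle and the basin of collapse. Under (v), it also meets the basin of complete prevention. By the inclination lemma, $W^s(O_-)$ lies in the closure of each of these basins, as in the argument of Ref.~\cite{KY}. Since $W^s(O_-)$ is dense in $W^s(\Lambda)$, so does $W^s(\Lambda)$. No point of $W^s(\Lambda)$ belongs to one of the basins, so $W^s(\Lambda)$ lies in each of their boundaries.

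The sinks, the horseshoe, and the intersections of $W^u(O_-)$ with the open basins all persist under small changes of $\bm b$. This proves (c) and the final assertion.
\end{proof}

\section{Conclusions}

For a resource that renews at a rate between the two harvesting rates, Eq.~(\ref{Kc}) settles when weak selection in the model of Ref.~\cite{B22} is necessarily regular. It is regular if the two types have the same death rates, or if the population relaxes faster than the resource at every composition that sustains the resource. In every other case, arbitrarily small incentives can produce chaos. A classification into fixed points and limit cycles therefore cannot be complete over all birth rates, however slightly the death rates differ.

The complexity reaches the TOC itself. In the situation of Theorem~\ref{chaos}(c), the initial states within a small distance $\rho$ of the common boundary occupy a volume of at least $\rho^{3-D}$. For each of them, an error of order $\rho$ leaves both collapse and partial prevention possible. For sufficiently small $K$, it can leave complete prevention possible as well. The exponent $3-D$ can be made as small as one likes, so better measurement may remove this uncertainty very slowly.

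Theorem~\ref{chaos} is an existence result. The parameter windows that we construct are exponentially narrow in $1/s$, and the birth rates in them need not increase with the resource. We make no claim about the particular birth rates scanned in Ref.~\cite{B22}. For its first set of death rates, Eq.~(\ref{Kc}) gives $K_c=100$, whereas $R_0/d_{11}=5000$ there. It remains open how wide the chaotic regions become under strong selection, whether one can take $K_1=K_c$, and how much of this sensitivity survives the demographic noise of the underlying birth-death process.

\end{document}
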